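# Prices and attainable values of data bundles for estimation of a location parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent sources sell independent records about a common location parameter in $\mathbb R^d$. A purchase is valued by the inverse covariance of its Pitman estimator, with this covariance assumed finite and nonsingular; for $d=1$ the value is the reciprocal minimax risk. Madiman, Barron, Kagan and Yu proved that for $d=1$ this value is fractionally superadditive, and deduced that suitable prices exist. We determine, up to boundary points, all the values that any finite list of purchases can have. They lie in an explicit cone with a semidefinite description, and every interior point of the cone is attained exactly by i.i.d. samples from smooth densities on $\mathbb R^d$. We also obtain a formula for the prices, and risk inequalities that fractional superadditivity does not imply.**

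## I. Introduction

Data are often worth more together than apart. One survey may settle an ambiguity left by another, so that the two combined say much more than their separate accuracies suggest. A vendor who posts one price per source must allow for such effects. It is therefore useful to know which patterns of mutual reinforcement among sources can occur.

Madiman, Barron, Kagan and Yu [1] studied pricing for $N$ independent sources with finite variances and a common real location parameter. They valued a bundle of sources by the reciprocal of its minimax risk. Their main theorem gives prices under which the full bundle costs exactly its value and no bundle costs less than its value. It is equivalent, by linear programming duality, to fractional superadditivity of the value. The same authors [2] proved superadditivity and a monotonicity property in the sample size for vector parameters as well. These results give necessary conditions on the values, and they produce prices only as the solution of a linear program.

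We describe the possible values completely, apart from boundary cases. The parameter may be a vector, and a customer may buy any number of records from each source. In the model of [1], fractional superadditivity turns out to be the only constraint for at most three sources. For four sources there is a further sharp inequality, and no finite list of linear inequalities suffices. New constraints appear with three sources when the parameter is two-dimensional, and with two sources when quantities can vary.

Section II states the results, and Section III collects facts about the Pitman estimator. Section IV proves the constraints and the price formula. Section V constructs sources with prescribed risks, and Section VI works out special cases. Section VII discusses related work.

## II. Main Results

The model has the following ingredients.

1) The unknown parameter is $\theta\in\mathbb R^d$, and the sources are indexed by $[N]=\{1,\dots,N\}$.
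2) Source $i$ produces records $X_{i,1},X_{i,2},\dots$. A record is an array of points of $\mathbb R^d$, of a length fixed for that source. It is obtained by adding $\theta$ to every point of a noise array with known law $F_i$. All records are independent, while dependence within a record is unrestricted.
3) An *order* is a nonzero vector $n\in\mathbb Z_+^N$. It buys the records $X_{i,j}$ with $j\le n_i$.

We write $|n|=\sum_i n_i$, denote the unit vectors by $e_i$, and compare orders coordinatewise. Symmetric matrices are compared in the Loewner order $\preceq$.

Let $t_n$ be the Pitman estimator for the order $n$, and let $R(n)$ be its covariance matrix. Call $n$ *regular* if some equivariant estimator based on it has finite second moments and $R(n)$ is nonsingular. The *value* of a regular order is
$$V(n)=R(n)^{-1}.$$
For $d=1$, $R(n)$ is the minimax mean square error [3]. The model of [1] has $d=1$ and orders in $\{0,1\}^N$, with a whole data stream counted as one record. We identify such orders with subsets of $[N]$ and write, for example, $R(12)$ for $R(\{1,2\})$.

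Let $t_n=\sum_T t_{n,T}$ be the Hoeffding decomposition at $\theta=0$, where $T$ runs over sets of purchased records (see Section III). A vendor with stock $n$ charges
$$P_i(n)=V(n)\Bigg[\sum_{T\ni(i,1)}\frac{\operatorname{cov}(t_{n,T})}{|T|}\Bigg]V(n)\tag{1}$$
per record of source $i$. Thus $P_i(n)\succeq0$, and $P_i(n)=0$ if $n_i=0$.

**Theorem 1 (Explicit prices).** *Let $m$ and $n$ be regular orders. Then $\sum_i n_iP_i(n)=V(n)$, and*
$$V(m)\preceq\sum_i m_iP_i(n)\qquad\text{if }m\le n,\tag{2}$$
$$R(m)\preceq R(n)\Bigg[\sum_{i:\,n_i\ge1}\frac{n_i^2}{m_i}P_i(n)\Bigg]R(n)\qquad\text{if }m\ge n.\tag{3}$$
*If $d=1$ and $m\le n$, then also*
$$\sum_i m_i\Big(\sqrt{P_i(n)}-\sqrt{P_i(m)}\Big)^2\le\sum_i m_iP_i(n)-V(m)\le V(n)-V(m).\tag{4}$$

For $d=1$ and $n=(1,\dots,1)$, the identity and (2) give the main theorem of [1]. By (3), the same prices guarantee the accuracy of larger orders. By (4), new stock that adds little value changes the prices little.

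To describe all values, fix a finite set $D$ of orders. Let $\mathcal K(D)$ be the set of families $(V(n))_{n\in D}$ of symmetric $d\times d$ matrices for which there exist an integer $k$ and real $k\times d$ matrices $W_{n,i}$ with
$$\sum_{i=1}^N m_i\,W_{m,i}^{\top}W_{n,i}=V(m)\qquad\text{for all }m\le n\text{ in }D.\tag{5}$$
This includes the case $m=n$. The conditions are linear in the $N$ Gram matrices $(W_{m,i}^\top W_{n,i})_{m,n\in D}$, so membership in $\mathcal K(D)$ is a semidefinite feasibility problem. Our main result is the following.

**Theorem 2 (Attainable values).** *For every $N$, $d$ and finite $D$, the set $\mathcal K(D)$ is a closed convex cone with nonempty interior.*

*(a) For any sources under which the orders in $D$ are regular, $(V(n))_{n\in D}\in\mathcal K(D)$.*

*(b) For every interior point $V^*$ of $\mathcal K(D)$, there are sources with $R(n)=V^*(n)^{-1}$ for all $n\in D$. Each record can be taken to be a single point of $\mathbb R^d$, with a $C^\infty$ density bounded by a multiple of a Gaussian density.*

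*In particular, the closure of the set of attainable values is $\mathcal K(D)$.*

The next result gives two concrete consequences. For $d=1$ and $s\subset u$, put
$$\alpha(s,u)=\arccos\sqrt{R(u)/R(s)}.$$

**Theorem 3.** *Assume that the orders appearing below are regular.*

*(a) For any $N$ and $d$,*
$$\sum_{i=1}^N(n_i+1)\big[R(n)-R(n+e_i)\big]\succeq R(n).\tag{6}$$

*(b) For $d=1$ and $N=4$,*
$$\alpha(12,123)+\alpha(23,123)+\alpha(23,234)+\alpha(34,234)\ge\frac\pi2.\tag{7}$$
*Conversely, take five positive numbers with $R(123)<\min\{R(12),R(23)\}$ and $R(234)<\min\{R(23),R(34)\}$ that satisfy (7) strictly. They are the minimax risks of these bundles for four independent real observations with smooth densities.*

Call a family of positive semidefinite matrices on $D$ *fractionally superadditive* if $V(n)\succeq\sum_m\beta(m)V(m)$ whenever $n\in D$, the weights $\beta(m)\ge0$ are supported on $\{m\in D:m\le n\}$, and $\sum_m\beta(m)m=n$. These families form a cone $\mathcal F(D)$. Let $B_N=\{0,1\}^N\setminus\{0\}$. For $d=1$, the cone $\mathcal F(B_N)$ expresses the inequalities of [1] applied to every subset of the sources.

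**Theorem 4.** *Always $\mathcal K(D)\subset\mathcal F(D)$. Equality holds if $d=1$, $D=B_N$ and $N\le3$, and also if $N=1$ and $D=\{1,\dots,b\}$. The inclusion is strict in each of these cases:*

*(i) $d=1$ and $D=B_4$, where $\mathcal K(D)$ is not polyhedral;*

*(ii) $d=1$ and $D=\{0,1,2\}^2\setminus\{0\}$;*

*(iii) $d=2$ and $D=B_3$.*

Two limits on these results should be noted. Theorem 2 concerns finitely many orders at a time. It also does not decide which boundary points are attained, and part (b) does fail at some of them. For example, for i.i.d. real observations the equality $2R(2)=3R(3)$ forces a Gaussian law [2, Theorem 4], and hence $R(1)=2R(2)$.

## III. Preliminaries on equivariant estimation

All expectations are taken at $\theta=0$. An estimator is equivariant if adding a vector to every data point adds that vector to the estimate. A statistic is invariant if it depends only on the differences between data points. Given a square integrable equivariant estimator $\hat\theta$ for the order $n$, the Pitman estimator is
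$$t_n=\hat\theta-E[\hat\theta\mid\text{differences}];$$
see [4, Chapter 3] and [2].

It is equivariant and orthogonal to all square integrable invariant statistics, including constants. Two equivariant estimators differ by an invariant statistic. Hence these properties determine $t_n$ almost surely, and $R(n)$ is the least second moment matrix of an equivariant estimator. By uniqueness, $t_n$ is almost surely symmetric in the records bought from any one source.

If $m\le n$ are regular, then $t_m-t_n$ is an invariant statistic of the order $n$. Therefore
$$E\,t_mt_n^\top=R(n).\tag{8}$$

If the records are single points with densities and finite second moments, then every order is regular. Indeed, the conditional law of one observation given the differences is then absolutely continuous, so its covariance is nonsingular.

We also use the Hoeffding decomposition [5]. For a square integrable function $t$ of finitely many records, put
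$$t_T=\sum_{S\subset T}(-1)^{|T\setminus S|}E[t\mid X_S].$$
Then $t=\sum_Tt_T$ and $t_\emptyset=Et$. The component $t_T$ vanishes if $T$ contains a record on which $t$ does not depend. Components with different index sets are orthogonal, even when they come from different functions.

## IV. Comparing nested orders

**Lemma 1.** *$\mathcal K(D)$ is a closed convex cone with nonempty interior.*

*Proof.* Suppose $W^j$ represents $V^j$ in (5), and $c_j\ge0$. Stacking the matrices $\sqrt{c_j}\,W^j_{n,i}$ over $j$ represents $\sum_jc_jV^j$. So $\mathcal K(D)$ is a convex cone.

For each $i$, only the inner products of $d|D|$ columns matter. We may therefore take the columns in any Hilbert space, or fix $k=d|D|$. We may also set $W_{n,i}=0$ when $n_i=0$. Then $W_{n,i}^\top W_{n,i}\preceq V(n)$, and closedness follows by compactness.

For $m\in D$ and $A\succeq0$, the choice $W_{n,i}=1_{\{n\ge m\}}A^{1/2}$ represents $V(n)=|n|1_{\{n\ge m\}}A$. The functions $1_{\{n\ge m\}}$, $m\in D$, form a triangular basis of the functions on $D$. So the cone spans the whole space and has nonempty interior. ∎

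*Proof of Theorem 2(a).* Define a linear map from $\mathbb R^d$ to a direct sum of $L^2$ spaces by
$$W_{n,i}\,x=\Big(|T|^{-1/2}\,x^\top V(n)\,t_{n,T}\Big)_{T\ni(i,1)}.\tag{9}$$
Let $m\le n$. Expand (8) in Hoeffding components, and divide each term equally among the records in its index set:
$$R(n)=\sum_{i}\sum_{j\le m_i}\ \sum_{T\ni(i,j)}\frac{E\,t_{m,T}t_{n,T}^\top}{|T|}.$$
For $j\le m_i$, exchanging records $(i,1)$ and $(i,j)$ preserves the joint law and both estimators. The innermost sum therefore does not depend on $j$. Multiplying by $V(m)$ on the left and $V(n)$ on the right gives (5). ∎

*Proof of Theorem 1.* By (1) and (9), $P_i(n)=W_{n,i}^\top W_{n,i}$. The rest of the proof uses only this and (5). The identity $\sum_in_iP_i(n)=V(n)$ is the case $m=n$ of (5). For $m\le n$, expanding the product gives
$$\sum_im_i(W_{n,i}-W_{m,i})^\top(W_{n,i}-W_{m,i})=\sum_im_iP_i(n)-V(m).\tag{10}$$
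This proves (2). For $d=1$, the reverse triangle inequality in (10) gives the first part of (4), and $m\le n$ gives the second.

Now let $m\ge n$. Over the indices with $m_i\ge1$, stack the blocks $n_im_i^{-1/2}W_{n,i}$ into a matrix $A$, and the blocks $m_i^{1/2}W_{m,i}$ into a matrix $B$. Then $A^\top B=V(n)$ and $B^\top B=V(m)$. Since $B(B^\top B)^{-1}B^\top$ is an orthogonal projection,
$$A^\top A\succeq V(n)R(m)V(n).$$
This is (3). ∎

*Remark.* Matrix prices yield ordinary prices for any quadratic loss. Suppose customers value the order $m$ at $1/\operatorname{tr}(GR(m))$, where $G\succ0$. With $R=R(n)$, charge
$$p_i=\frac{\operatorname{tr}(GRP_i(n)R)}{(\operatorname{tr}GR)^2}.$$
The order $n$ then costs exactly its value. A regular order $m\le n$ costs at least its value, by (2) and the Cauchy–Schwarz inequality $(\operatorname{tr}GR)^2\le\operatorname{tr}(GRV(m)R)\operatorname{tr}(GR(m))$.

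## V. Every interior point is attained

We prove Theorem 2(b) in four steps. We first approximate the prescribed values in a Gaussian model with nuisance parameters. We then make the records of each source identically distributed, remove the nuisance parameters, and remove the approximation error.

Choose a full-dimensional simplex $\Delta\subset\operatorname{int}\mathcal K(D)$ with $V^*$ in its interior. In this section $V$ denotes a variable point of $\Delta$. Members of $\mathcal K(D)$ are positive semidefinite, so the matrices $V(n)$ are positive definite, uniformly on $\Delta$. Stacking representations of the vertices as in Lemma 1, with barycentric coordinates as weights, gives solutions $W_{n,i}$ of (5) that are continuous in $V$. Put $b=\max_{n\in D}|n|$.

### A. A Gaussian model with nuisance parameters

Fix $\delta>0$ and an integer $L>b^2$. Call the elements of $\mathcal A=[N]\times[L]$ *types*; the type $(i,l)$ belongs to source $i$. For $s\subset\mathcal A$, let $n(s)$ count the types of each source in $s$, and put $\mathcal S=\{s:n(s)\in D\}$. Write $V(s)=V(n(s))$, and $W_{s,a}=W_{n(s),i}$ when $a$ belongs to source $i$. Then (5) gives
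$$\sum_{a\in u}W_{u,a}^\top W_{s,a}=V(u)\qquad\text{for }u\subset s\text{ in }\mathcal S.\tag{11}$$

Let $z$ consist of vectors $\nu_a\in\mathbb R^k$ for $a\in\mathcal A$, and vectors $\kappa_{u,a}\in\mathbb R^d$ for $a\in u\in\mathcal S$, subject to
$$\sum_{a\in u}\kappa_{u,a}=0\qquad\text{for each }u\in\mathcal S.$$
Identify this linear space isometrically with $\mathbb R^q$. For $\gamma>0$, define positive definite quadratic forms on $\mathbb R^d\times\mathbb R^q$ by
$$Q_a(x,z)=|\nu_a|^2+\frac1\delta\sum_{u\in\mathcal S:\,u\ni a}|\rho_{u,a}-\kappa_{u,a}|^2+\delta|x|^2+\gamma|z|^2,$$
where
$$\rho_{u,a}=\frac{V(u)x}{|u|}-W_{u,a}^\top\nu_a .$$
The variables $\kappa_{u,a}$ act as masks: the terms indexed by $u$ help a customer only if she holds every type in $u$. Define the symmetric matrix $J(s)$ by
$$x^\top J(s)x=\min_z\sum_{a\in s}Q_a(x,z).$$

**Lemma 2.** *There is $\gamma>0$ such that, for all $V\in\Delta$ and $s\in\mathcal S$,*
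$$V(s)\preceq J(s)\preceq V(s)+2b\delta I.$$

*Proof.* Put $\rho=\sum_{a\in s}\rho_{s,a}=V(s)x-\sum_{a\in s}W_{s,a}^\top\nu_a$. Expanding $\sum_{a\in s}|\nu_a-W_{s,a}x|^2\ge0$ and using (11) gives
$$\sum_{a\in s}|\nu_a|^2\ge x^\top V(s)x-2x^\top\rho .$$
Since the masks sum to zero, $\sum_{a\in s}|\rho_{s,a}-\kappa_{s,a}|^2\ge|\rho|^2/|s|$. Hence
$$\sum_{a\in s}Q_a(x,z)\ge x^\top V(s)x-2x^\top\rho+\frac{|\rho|^2}{\delta|s|}+\delta|s||x|^2\ge x^\top V(s)x .$$

For the upper bound, take $\nu_a=W_{s,a}x$ for $a\in s$, and $\nu_a=0$ otherwise. Take $\kappa_{u,a}=\rho_{u,a}$ for $a\in u\cap s$. If $u\subset s$, these masks sum to zero by (11). If $u\not\subset s$, use one element of $u\setminus s$ to make the sum zero, and set the remaining masks to zero. With this choice,
$$\sum_{a\in s}Q_a(x,z)=x^\top V(s)x+|s|\big(\delta|x|^2+\gamma|z|^2\big).$$
Also $|z|^2\le C|x|^2$, with $C\ge1$ independent of $\gamma$, $s$ and $V\in\Delta$. Take $\gamma=\delta/C$. ∎

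Identify $Q_a$ with its matrix. Consider independent observations
$$Y_a\sim N\big((\theta,\zeta),Q_a^{-1}\big),\qquad a\in s,$$
where $\zeta\in\mathbb R^q$ is a nuisance parameter. An estimator of $\theta$ is now called equivariant if adding $(x,z)$ to every observation adds $x$ to the estimate.

The weighted mean $(\sum_{a\in s}Q_a)^{-1}\sum_{a\in s}Q_aY_a$ has covariance $(\sum_{a\in s}Q_a)^{-1}$ and is independent of the differences. Its first $d$ coordinates, denoted $\tau_s$, thus form the best equivariant estimator of $\theta$. By the Schur complement formula,
$$\operatorname{cov}(\tau_s)=J(s)^{-1}.\tag{12}$$
Since $Q_a(x,z)\ge\delta|x|^2$, the first $d$ coordinates of any single $Y_a$ have covariance at most $\delta^{-1}I$.

### B. Identically distributed records

Give the types distinct powers of two $\ell_a$ as labels. A nonzero difference $\ell_a-\ell_{a'}$ then determines the ordered pair $(a,a')$. Let $M>2\max_a\ell_a+1$. Generate the noise of a record of source $i$ as follows.

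1) Draw a type $a$ uniformly from the $L$ types of source $i$.
2) Draw a vector from $N(0,Q_a^{-1})$. Append the coordinate $\ell_a+U$, where $U$ is independent and has a fixed smooth density supported in $[-1/5,1/5]$.
3) Reduce the last $p=q+1$ coordinates modulo $M$.

After rescaling those coordinates, the noise has a density $g_i$ on $\mathbb R^d\times\mathbb T$, where $\mathbb T=(\mathbb R/\mathbb Z)^p$. This density is smooth in $(x,z)$ and jointly continuous in $(V,x,z)$. Because $Q_a\ge\delta|x|^2+\gamma|z|^2$, it satisfies
$$g_i(x,z)\le Ce^{-c|x|^2}\tag{13}$$
uniformly on $\Delta$. Here and below, $C$ and $c$ are positive constants that may depend on $\delta$, $L$ and $M$.

Consider the location model on $\mathbb R^d\times\mathbb T$ with these densities. Let $R^g(n)$ be the least second moment matrix of an equivariant estimator of the $\mathbb R^d$ component. As in Section III, it is attained by $x_1-E[x_1\mid\text{differences}]$, where $x_1$ is the $\mathbb R^d$ component of the first record.

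**Lemma 3.** *For every $\eta>0$, one can choose $\delta$, $L$ and $M$ so that $\|R^g(n)-V(n)^{-1}\|\le\eta$ for all $n\in D$ and $V\in\Delta$.*

*Proof.* Let $\mathcal E$ be the event that the purchased records have distinct types. Its complement has probability at most $b^2/L$. On $\mathcal E$, the types form a set $s\in\mathcal S$ with $n(s)=n$.

Condition on distinct types and on the appended coordinates. Any equivariant estimator, composed with reduction modulo $M$, then becomes an equivariant estimator in the Gaussian model. By (12) and Lemma 2,
$$R^g(n)\succeq(1-b^2/L)\,\big(V(n)+2b\delta I\big)^{-1}.\tag{14}$$

For the upper bound we exhibit an estimator. If $|n|=1$, use $x_1$. Its covariance is an average of matrices $J(\{a\})^{-1}\preceq V(n)^{-1}$.

Suppose $|n|\ge2$, and work in the original scale. Represent the differences of the appended coordinates in $[-M/2,M/2)$ and round them to integers. This recovers all label differences. The differences of the data therefore reveal whether $\mathcal E$ occurred, and on $\mathcal E$ they reveal every type.

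Off $\mathcal E$, use $x_1$. On $\mathcal E$, write $\tau_s$ as $x_1$ plus a linear function of the differences of the Gaussian vectors. In this expression, replace each nuisance coordinate $h$ of a difference by its representative in $[-M/2,M/2)$. The resulting estimator is equivariant and uses only the reduced data.

The replacement changes $h$ by at most $2|h|1_{\{|h|\ge M/2\}}$. For fixed $\delta$ and $L$, the Gaussian covariances and the linear coefficients are bounded on $\Delta$ and do not depend on $M$. So the change in the estimator tends to zero in $L^2$ as $M\to\infty$, uniformly on $\Delta$. Hence
$$R^g(n)\preceq V(n)^{-1}+\Big(\frac{b^2}{L\delta}+\epsilon_M\Big)I,\qquad\epsilon_M\to0.\tag{15}$$
In (14) and (15), choose first $\delta$ small, then $L$ large, and then $M$ large. ∎

### C. Removing the nuisance parameters

We now wind $\mathbb R^d$ rapidly around the torus, so that fine-scale features of $\theta$ play the part of the nuisance parameter. With $x^{(1)}$ the first coordinate of $x$, define the homomorphism $\omega_\lambda:\mathbb R^d\to\mathbb T$ by
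$$\omega_\lambda(x)=x^{(1)}(\lambda,\lambda^2,\dots,\lambda^p)\bmod1 .$$
It acts on tuples of points one point at a time. Integrals over $\mathbb T$ use the uniform probability measure.

**Lemma 4.** *Let $\Xi$ be a compact metric space. Let $H$ be continuous on $\Xi\times(\mathbb R^d)^r\times\mathbb T^r$, with $|H(\xi,x,z)|\le Ce^{-c|x|^2}$. Then, uniformly in $\xi$ as $\lambda\to\infty$,*
$$\int H(\xi,x,\omega_\lambda(x))\,dx\longrightarrow\iint H(\xi,x,z)\,dx\,dz .$$

*Proof.* Both sides are linear functionals of $H(\xi,\cdot,\cdot)$, of norm at most one for the norm $\int\sup_z|H|\,dx$.

Consider first $\varphi(x)\exp(2\pi\mathrm i\sum_j\langle k_j,z_j\rangle)$, with $\varphi$ integrable and $k_j\in\mathbb Z^p$. If all $k_j$ vanish, the two sides agree. Otherwise some frequency $\langle k_j,(\lambda,\dots,\lambda^p)\rangle$ tends to infinity in absolute value, and the Riemann–Lebesgue lemma gives convergence to zero.

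The Fejér means of $H(\xi,\cdot,\cdot)$ in $z$ are finite sums of such functions, and they converge in the above norm by dominated convergence. This proves the claim for each $\xi$. The map $\xi\mapsto H(\xi,\cdot,\cdot)$ is norm continuous, so its image is compact, and the convergence is uniform. ∎

Fix $\delta$, $L$ and $M$, and set
$$f_i(x)=\frac{g_i(x,\omega_\lambda(x))}{Z_i},\qquad Z_i=\int g_i(x,\omega_\lambda(x))\,dx .\tag{16}$$
By Lemma 4, $Z_i\to1$ uniformly on $\Delta$. For large $\lambda$, each $f_i$ is therefore a smooth density on $\mathbb R^d$ with a Gaussian bound. Let $R^f(n)$ be the Pitman covariance for these densities.

**Lemma 5.** *For large $\lambda$, $R^f(n)$ is continuous in $V$. As $\lambda\to\infty$, it converges to $R^g(n)$ uniformly on $\Delta$.*

*Proof.* For a nonnegative function $\varphi$ on $\mathbb R^d$, write
$$\mu=(\mu_0,\mu_1,\mu_2)=\int(1,x,xx^\top)\varphi(x)\,dx,\qquad\Psi(\mu)=\mu_2-\frac{\mu_1\mu_1^\top}{\mu_0},$$
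with the quotient read as zero when $\mu_0=0$. Then $0\preceq\Psi(\mu)\preceq\mu_2$. The moments of functions $0\le\varphi\le Ce^{-c|x|^2}$ form a bounded set, on which Hölder's inequality gives $|\mu_1|^2\le C'\mu_0^{3/2}$. So $\Psi$ is continuous on the closure of this set, and hence uniformly continuous there.

Let the $r=|n|$ purchased records come from sources $i_1,\dots,i_r$. For $y=(y_2,\dots,y_r)$ and $w=(w_2,\dots,w_r)$, with $y_1=0$ and $w_1=0$, put
$$h(x,z;y,w)=\prod_{j=1}^rg_{i_j}(x+y_j,z+w_j).$$
This is the joint density of the first record and the differences in the model on $\mathbb R^d\times\mathbb T$. By (13), it is at most $Ce^{-c(|x|^2+|y|^2)}$.

Let $\mu(y,w)$ be the moments of $x\mapsto\int h(x,z;y,w)\,dz$. Let $\mu^\lambda(y,w)$ be those of $x\mapsto h(x,\omega_\lambda(x);y,w)$. In either model, the Pitman covariance is the expected conditional covariance of $x_1$ given the differences. Since $\omega_\lambda$ is a homomorphism, this gives
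$$R^g(n)=\iint\Psi(\mu(y,w))\,dy\,dw,\qquad
R^f(n)\prod_{j=1}^rZ_{i_j}=\int\Psi\big(\mu^\lambda(y,\omega_\lambda(y))\big)\,dy .$$
When $r=1$, the variables $y,w$ and their integrals are absent.

Both $\Psi(\mu)$ and $\Psi(\mu^\lambda)$ are continuous in $(V,y,w)$, and are bounded in norm by $Ce^{-c|y|^2}$ independently of $\lambda$. This proves the continuity in $V$.

By Lemma 4, $\mu^\lambda\to\mu$ uniformly for $(V,y,w)$ in compact sets. By the uniform continuity of $\Psi$ and the Gaussian bound, replacing $\mu^\lambda$ by $\mu$ in the last integral changes it by $o(1)$, uniformly on $\Delta$. A second use of Lemma 4 gives
$$\int\Psi\big(\mu(y,\omega_\lambda(y))\big)\,dy\longrightarrow R^g(n),$$
again uniformly. Since $Z_i\to1$, the lemma follows. ∎

### D. Exact attainment

Choose $\epsilon>0$ so that $\Delta$ contains the closed ball of radius $\epsilon$ about $V^*$. Matrix inversion is uniformly continuous near the compact set of matrices $V(n)^{-1}$. By Lemmas 3 and 5, we can therefore fix $\delta,L,M,\lambda$ so that
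$$\Phi(V)=\big(R^f(n)^{-1}\big)_{n\in D}$$
is continuous on $\Delta$ and satisfies $\|\Phi(V)-V\|\le\epsilon$ there.

The map $V\mapsto V^*+V-\Phi(V)$ sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(V)=V^*$. The densities (16) built from that point prove Theorem 2(b). The last assertion of Theorem 2 follows because a closed convex set with nonempty interior is the closure of its interior. ∎

## VI. Fractional superadditivity is not the only constraint

*Proof of Theorem 3.* (a) Taking $m=n+e_i$ in (3) gives
$$R(n+e_i)\preceq R(n)-\frac{n_i}{n_i+1}R(n)P_i(n)R(n).$$
Multiply by $n_i+1$, sum over $i$, and use $\sum_in_iP_i(n)=V(n)$.

(b) Let $w_s\in(\mathbb R^k)^4$ have block $W_{s,i}$ for $i\in s$ and zero blocks elsewhere. By (5), $|w_s|^2=V(s)$, and $\langle w_s,w_u\rangle=V(s)$ for $s\subset u$. So $\alpha(s,u)$ is the angle between $w_s$ and $w_u$. The vectors $w_{12}$ and $w_{34}$ are orthogonal. Hence (7) is the triangle inequality for angles along the path
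$$(s_0,\dots,s_4)=(12,\,123,\,23,\,234,\,34).$$

For the converse, let $D_0=\{s_0,\dots,s_4\}$. Take positive values on $D_0$, nondecreasing under inclusion, whose successive angles $\alpha_1,\dots,\alpha_4$ have sum $\sigma\ge\pi/2$. Put
$$\beta_j=\frac{\pi\alpha_j}{2\sigma}\le\alpha_j,\qquad\phi_j=\beta_1+\dots+\beta_j,$$
so that $\phi_0=0$ and $\phi_4=\pi/2$. Choose unit vectors $h_0,\dots,h_4\in\mathbb R^2$ with $\langle h_{j-1},h_j\rangle=\cos\alpha_j/\cos\beta_j$. Set $W_{s_j,1}=W_{s_j,4}=0$ and
$$W_{s_j,2}=\sqrt{V(s_j)}\,\cos\phi_j\;h_j,\qquad W_{s_j,3}=\sqrt{V(s_j)}\,\sin\phi_j\;h_j .$$
Then $W_{12,3}=W_{34,2}=0$, each $w_{s_j}$ has squared length $V(s_j)$, and consecutive vectors make the angles $\alpha_j$. Distinct sets in $D_0$ are nested only when consecutive, so (5) holds.

Thus the positive points of $\mathcal K(D_0)$ are described exactly by monotonicity and (7). The strict inequalities define an open subset of $\mathcal K(D_0)$, to which Theorem 2(b) applies. ∎

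The derivations of (6) and (7) used only (5). They therefore hold at every point of $\mathcal K(D)$ at which the matrices involved are invertible.

*Proof of Theorem 4.* Let $V\in\mathcal K(D)$ and put $P_i(n)=W_{n,i}^\top W_{n,i}$. Identity (10) gives (2). Multiplying (2) by $\beta(m)$ and summing shows that $V\in\mathcal F(D)$.

Let $d=1$, $N\le3$ and $V\in\mathcal F(B_N)$. By linear programming duality [1, Section V], there are numbers $p_i([N])$ with total $V([N])$ whose sum over each $s$ is at least $V(s)$. Put $p_i(\{i\})=V(i)$. When $N=3$, each pair satisfies
$$V(i)+V(j)\le V(ij)\le p_i([N])+p_j([N]).$$
So we can split $V(ij)=p_i(ij)+p_j(ij)$ with $V(i)\le p_i(ij)\le p_i([N])$, and likewise for $j$. The numbers $p_i(s)$ are nonnegative and nondecreasing in $s$. Taking $W_{s,i}$ to be the indicator of $[0,p_i(s)]$ in $L^2(\mathbb R)$ solves (5).

Let $N=1$ and $V\in\mathcal F(\{1,\dots,b\})$. Then $V(n)/n$ is nondecreasing, so $V(n)/n=A_1+\dots+A_n$ with all $A_j\succeq0$. Stacking the blocks $1_{\{j\le n\}}A_j^{1/2}$ over $j$ solves (5).

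(i) The function $V(s)=\min\{|s\cap\{1,3\}|,|s\cap\{2,4\}|\}$ is a minimum of additive functions, so it is fractionally superadditive. It equals $1$ throughout $D_0$, and so violates (7).

The projection of $\mathcal K(B_4)$ onto the coordinates in $D_0$ lies in $\mathcal K(D_0)$. It contains the interior of $\mathcal K(D_0)$, because the sources of Theorem 2(b) make every order regular. If $\mathcal K(B_4)$ were polyhedral, this projection would be a closed polyhedron, and so would equal $\mathcal K(D_0)$. But by (7), the section $V(12)=V(23)=V(34)=1$ of $\mathcal K(D_0)$ consists of the pairs $V(123),V(234)\ge1$ with
$$\Big(1+\sqrt{V(123)-1}\Big)\Big(1+\sqrt{V(234)-1}\Big)\ge2.\tag{17}$$
This region has a curved boundary.

(ii) The function $V(n)=\min\{n_1,n_2\}$ is fractionally superadditive. It violates (6) at $n=(1,1)$, where that inequality reads
$$R(2,1)+R(1,2)\le\tfrac32R(1,1).$$

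(iii) Let $E_1,E_2,E_3$ be the orthogonal projections onto three lines in $\mathbb R^2$ at mutual angles of $60^\circ$. They are linearly independent and sum to $\frac32I$. Put $V(i)=0$, $V(123)=I$, and
$$V(23)=I-\tfrac12E_1,\qquad V(13)=I-E_2,\qquad V(12)=I-E_3 .$$
The extreme fractional partitions of three points are the ordinary partitions and the three pairs with weights $1/2$. Since $0\preceq V(ij)\preceq I$ and $V(12)+V(13)+V(23)=\frac32I+\frac12E_1\preceq2I$, we have $V\in\mathcal F(B_3)$.

If $V$ were in $\mathcal K(B_3)$, then (2) would give matrices $P_i$ with sum $I$ and $0\preceq P_i\preceq I-V([3]\setminus\{i\})$. This forces $P_i=c_iE_i$ with $c_1\le1/2$. But $\sum_ic_iE_i=I$ forces $c_1=2/3$, a contradiction. ∎

The zero values in these three examples are inessential. Adding $\epsilon|n|I$ for small $\epsilon>0$ gives positive definite families that are still in $\mathcal F(D)$ and still outside the closed cone $\mathcal K(D)$.

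## VII. Discussion

The closest earlier results are those of [1] and [2]. The fractional inequalities there rest on the variance drop lemma of Madiman and Barron [6], which also comes from the Hoeffding decomposition. Section IV keeps the inner products between the components of different estimators, and Section V shows that this loses nothing. The equal division of variance components in (1) is Owen's formula for Shapley effects [7], applied to the Pitman estimator.

One might hope to strengthen (4) by choosing prices that never fall as sources are added, with each stock priced at exactly its value. These are Sprumont's population monotonic allocation schemes [8]. The three-source argument in Theorem 4 builds such a scheme, and example (i) is a glove game, which he showed to have none. Any such scheme forces
$$V(123)+V(234)\ge V(12)+V(23)+V(34);$$
see also [9]. By (17) and Theorem 3(b), there are sources for which the three pairs have value $1$ and both triples have value $5/4$. Monotone prices therefore need not exist.

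Kalai and Zemel [10] showed that every nonnegative totally balanced game arises from a maximum flow problem. Theorem 2 is a representation theorem of the same kind for location estimation, where the class of games is strictly smaller. Madiman [11] surveys cooperative games in information theory, and Madiman and Ghassemi [12] study the corresponding region for entropy powers of sums. The masks of Section V-A borrow the idea of additive secret sharing [13], and Lemma 4 is a version of the classical Weyl equidistribution argument.

Finally, as noted in [1], a bundle can be read as the data seen by one sensor in a network. Theorem 2 then decides, away from the boundary of the cone, whether a proposed list of optimal local accuracies is compatible with any independent sources. The test is a single semidefinite program with $N$ matrix variables of order $d|D|$.
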